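# A SHORT PROOF FOR THE p-MEDIAN POLYTOPE OF RESTRICTED Y-GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou and Barahona proved that, for restricted Y-graphs, the p-median and uncapacitated facility location polytopes are obtained by adding the odd directed cycle inequalities to the standard linear relaxations. We give a short, self-contained proof. The system is rewritten as a matching system on a graph whose odd cycles are pairwise node-disjoint, and its integrality follows by counting tight inequalities. Neither the earlier theorem on Y-free graphs nor Edmonds' matching polytope theorem is used. We also give a short proof of their description of the two polytopes for bidirected paths.

*Key words and phrases.* p-median problem, facility location, odd cycle inequalities, matchings.

## 1. INTRODUCTION

Let $G=(V,A)$ be a directed graph without loops or parallel arcs. In the *uncapacitated facility location problem* one opens a set of nodes and assigns every other node, along an arc, to an open one, at minimum total cost. In the *p-median problem* exactly $p$ nodes must be opened.

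Baïou and Barahona described the polytopes of both problems for Y-free graphs in [3], and for the larger class of restricted Y-graphs in [2]. Stauffer [11] derived the Y-free case from matching theory. Later, Baïou, Barahona and Correa [5] characterized the graphs for which fixing the number of open nodes creates no fractional extreme point in the facility location polytope, and described the polytope for those graphs. The odd directed cycle inequalities are studied further in [4]. Our purpose is to prove the main theorem of [2] from first principles.

Write $\delta^+(v)$ and $\delta^-(v)$ for the sets of arcs leaving and entering $v$, and $A(C)$ for the arc set of a cycle $C$. Put $x(F)=\sum_{a\in F}x(a)$. The system under study is

$$
\begin{aligned}
&(1)\qquad && \textstyle\sum_{v\in V}y(v)=p,\\
&(2) && x(\delta^+(v))=1-y(v) && \forall v\in V,\\
&(3) && x(u,v)\le y(v) && \forall (u,v)\in A,\\
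&(4) && 0\le y(v)\le 1 && \forall v\in V,\\
&(5) && x(a)\ge 0 && \forall a\in A,\\
&(6) && x(A(C))\le (|A(C)|-1)/2 && \text{for each odd directed cycle } C.
\end{aligned}
$$

As in [2], $PC_p(G)$ is the solution set of (1)–(6), and $PC(G)$ is that of (2)–(6). The convex hulls of the 0-1 solutions of (1)–(5) and of (2)–(5) are $pMP(G)$ and $UFLP(G)$, respectively. A 0-1 solution never uses two consecutive arcs of a directed cycle, so it satisfies (6). Hence

$$pMP(G)\subseteq PC_p(G),\qquad UFLP(G)\subseteq PC(G).$$

A node is *pendent* if no arc leaves it. A *Y-node* is a non-pendent node with two entering arcs. In [2], a *Y-graph* is a graph without pairs of opposite arcs that avoids three small configurations. Their exclusion is needed here only through the following property, which the reader may take as the definition (see [2, Remark 2 and the proof of Lemma 8], and Remark 6 below).

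> **(Y)** At most two arcs enter any non-pendent node, and every arc leaving a Y-node ends at a pendent node.

For a cycle $C$ of $G$, not necessarily directed, let $\hat C$ be the set of nodes entered by two arcs of $C$. Thus $C$ is directed exactly when $\hat C=\emptyset$. We call $C$ *odd* if $|A(C)|+|\hat C|$ is odd. This is the parity used in [2], since $|A(C)|=|\tilde C|+2|\hat C|$, where $\tilde C$ is the set of nodes entered by exactly one arc of $C$. If $\hat C$ consists of Y-nodes, then $C$ is a *Y-cycle*. A Y-graph is *restricted* if all its odd Y-cycles are directed.

**Theorem 1** (Baïou and Barahona [2]). *Let $G$ be a restricted Y-graph. Then $UFLP(G)=PC(G)$, and $pMP(G)=PC_p(G)$ for every integer $p$.*

The proof in [2] starts from the main theorem of [3] and makes two inductions on the number of Y-nodes, using a decomposition of the graph and a half-integrality argument. The standard route through matching theory rests instead on Edmonds' description of the matching polytope [9]. We also pass to matchings, but we observe that the odd cycles of the resulting graph are pairwise node-disjoint. For such a graph Edmonds' theorem can be replaced by a count: a fractional extreme point would have fewer tight inequalities than variables. No induction is needed, and no inequality outside (1)–(6) has to be introduced and then shown redundant.

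Several ingredients are known. Eliminating $y$ is standard [1, 6], and pendent nodes are already split in [2]. The use of matchings is due to Stauffer [11]. As we recall it, the algorithm of [5] also passes through matchings. We have not compared the constructions, and we claim no priority for the reduction. The statement of Lemma 2 is a consequence of Edmonds' theorem (see also [7]), and Lemma 3 is a classical exchange argument (compare [8]). What we offer is the direct proof of Lemma 2 and the observation that this elementary case suffices for Theorem 1.

Section 2 contains the two lemmas on matchings. Theorem 1 is proved in Section 3. Section 4, which is independent of the rest, treats bidirected paths.

## 2. TWO POLYHEDRAL FACTS ABOUT MATCHINGS

Let $H=(W,E)$ be an undirected graph without loops. Parallel edges are allowed, and two of them form an even cycle. Cycles of $H$ are regarded as edge sets, and their parity is that of their length. For $S\subseteq W$, let $E(S)$ be the set of edges with both ends in $S$, and $\delta(S)$ the set of edges with exactly one end in $S$. Let $Q(H)$ be the polytope of all $x\ge 0$ in $\mathbb R^E$ such that

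$$
\begin{aligned}
&(7)\qquad && x(\delta(w))\le 1 && \forall w\in W,\\
&(8) && x(C)\le (|C|-1)/2 && \text{for each odd cycle } C.
\end{aligned}
$$

**Lemma 2.** *If the odd cycles of $H$ are pairwise node-disjoint, then every extreme point of $Q(H)$ is the incidence vector of a matching.*

*Proof.* Let $x$ be an extreme point. When one edge of an odd cycle is fixed at zero, its inequality (8) follows from (7), because the other edges split into adjacent pairs. So deleting an edge amounts to passing to a face of $Q(H)$, and we may assume that $x>0$. Treating the components separately, we may also assume that $H$ is connected. The case $|E|\le1$ is trivial. Otherwise every edge meets another one, so $0<x(e)<1$ for all $e$. We show that this is impossible.

*There is no even cycle.* Suppose that $D$ is one. If $D$ shares an edge with an odd cycle $C$, then the symmetric difference $C\triangle D$ has even degrees and an odd number of edges, so it contains an odd cycle $C'$. This cycle differs from $C$, as it misses the shared edge. It meets $C$, as it cannot lie inside $D$. This contradicts the hypothesis. Hence $D$ shares no edge with an odd cycle, and adding $+\varepsilon$ and $-\varepsilon$ alternately along $D$ changes no left-hand side in (7) or (8). For small $\varepsilon$ of either sign we stay in $Q(H)$, so $x$ is not extreme.

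Thus all cycles of $H$ are odd and pairwise node-disjoint, and in particular chordless. Contracting them gives a tree $T$. If there are $c$ of them, then

$$|E|=|W|-1+c.$$

*At least two of the inequalities (7) are strict.* Let $s(w)=1-x(\delta(w))$ be the slack at $w$. A node of $T$ corresponds to a set $S\subseteq W$ that is a single node or the node set of an odd cycle. In both cases $2x(E(S))\le |S|-1$, so

$$\sum_{w\in S}s(w)=|S|-2x(E(S))-x(\delta(S))\ \ge\ 1-x(\delta(S)).$$

If $T$ has more than one node, it has two leaves. For each of them $\delta(S)$ is a single edge, so the right-hand side is positive. If $T$ has just one node, the slacks add up to at least 1, while each is less than 1. In both cases two nodes of $H$ have positive slack.

Consequently at most $(|W|-2)+c=|E|-1$ inequalities are tight at $x$. An extreme point needs at least $|E|$. ∎

Let $\chi^M$ denote the incidence vector of a matching $M$.

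**Lemma 3.** *Let $x$ be a convex combination of incidence vectors of matchings, and suppose that $k=x(E)$ is an integer. Then $x$ is a convex combination of incidence vectors of matchings of size $k$.*

*Proof.* The convex combinations $x=\sum_M\lambda_M\chi^M$ form a compact set, so we can choose one that minimizes $\sum_M\lambda_M|M|^2$. If it uses a matching of size other than $k$, then it uses matchings $M$ and $N$ with $|M|<k<|N|$. Some component $P$ of $M\triangle N$ is a path with one more edge in $N$ than in $M$. Then $M'=M\triangle P$ and $N'=N\triangle P$ are matchings of sizes $|M|+1$ and $|N|-1$, and

$$\chi^{M'}+\chi^{N'}=\chi^M+\chi^N.$$

Move the weight $\min\{\lambda_M,\lambda_N\}$ from $M$ to $M'$ and from $N$ to $N'$. This preserves $x$. Since $|N|-|M|\ge2$, it decreases the minimized sum, a contradiction. ∎

## 3. THE POLYTOPES $pMP(G)$ AND $UFLP(G)$ OF A RESTRICTED Y-GRAPH

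Let $G=(V,A)$ be a restricted Y-graph. Use (2) to eliminate $y$. Then (1) becomes $x(A)=|V|-p$, and (3)–(5) become $x\ge0$ together with

$$
\begin{aligned}
&(9)\qquad && x(a)+x(\delta^+(v))\le 1 && \forall v\in V,\ a\in\delta^-(v),\\
&(10) && x(\delta^+(v))\le 1 && \forall v\in V \text{ with } \delta^-(v)=\emptyset.
\end{aligned}
$$

For the remaining nodes, the inequality $x(\delta^+(v))\le1$ follows from (9).

We build an undirected graph $H$ that has these as its degree inequalities. Each node $v$ of $G$ receives one *copy* $v_a$ for every arc $a$ entering it, or a single copy if no arc enters it. The copies are the nodes of $H$. By (Y), the tail of an arc has two copies if it is a Y-node, and one copy otherwise. Each arc $a=(u,v)$ gives one edge of $H$, also called $a$:

- If $u$ is not a Y-node, then $a$ joins the copy of $u$ to $v_a$.
- If $u$ is a Y-node, then $a$ joins the two copies of $u$.

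**Lemma 4.** *A vector $x\ge0$ satisfies (9) and (10) if and only if it satisfies the inequalities (7) of $H$.*

*Proof.* If no arc enters $v$, the edges at its copy are those of $\delta^+(v)$, and (7) is (10). If $a=(u,v)$ and $u$ is not a Y-node, the edges at $v_a$ are those of $\{a\}\cup\delta^+(v)$, and (7) is (9). Finally, let $a=(u,v)$ where $u$ is a Y-node. Then $v$ is pendent, so $v_a$ is isolated and (9) reads $x(a)\le1$. This follows from (7) at either end of the edge $a$. ∎

**Lemma 5.** *The odd cycles of $H$ are exactly the arc sets of the odd directed cycles of $G$, and they are pairwise node-disjoint.*

*Proof.* Every node of a directed cycle $C$ has an arc to a non-pendent node. By (Y) it has exactly one entering arc, and hence one copy. So $A(C)$ is a cycle of $H$. Moreover, $C$ is recovered from any of its nodes by following entering arcs backwards. Distinct directed cycles are therefore node-disjoint, both in $G$ and in $H$.

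Conversely, let $D$ be an odd cycle of $H$. It contains no two parallel edges. It avoids the copies of pendent nodes, which have degree at most one. Suppose that it visits a copy of a Y-node $t$, with $\delta^-(t)=\{a,b\}$. Apart from $a$ and $b$, every edge at $t_a$ or $t_b$ joins these two copies. So $D$ traverses consecutively $a$, one edge $t_at_b$, and $b$.

Contract this middle edge for every such $t$. The result is a cycle $C$ of $G$. These Y-nodes belong to $\hat C$, and no other node does, because the other nodes of $C$ have at most one entering arc in $G$. Thus $C$ is a Y-cycle, and $|A(C)|+|\hat C|=|D|$ is odd. Since $G$ is restricted, $C$ is directed. Hence nothing was contracted, and $D=A(C)$. ∎

*Proof of Theorem 1.* By Lemmas 4 and 5, the affine map $x\mapsto(x,y)$ given by $y(v)=1-x(\delta^+(v))$ is a bijection from $Q(H)$ onto $PC(G)$. It sends the incidence vector of a matching $M$ to a 0-1 solution of (2)–(5) with $|V|-|M|$ open nodes.

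Let $(x,y)\in PC(G)$. By Lemmas 5 and 2, $x$ is a convex combination of incidence vectors of matchings, so $(x,y)\in UFLP(G)$. If (1) also holds, then $x(A)=|V|-p$. By Lemma 3 all these matchings can be chosen of size $|V|-p$, so $(x,y)\in pMP(G)$. The reverse inclusions were noted in Section 1. ∎

**Remark 6.** The configurations in [2] are said to be excluded as induced subgraphs. Remark 2 of that paper shows that subgraphs induced by *arc sets* are meant, and this is the reading behind (Y). Indeed, extra arcs do not remove the obstruction. Suppose that a graph contains arcs $(u_1,t),(u_2,t),(t,v),(v,w)$ on five distinct nodes. Put $x=1/2$ on these arcs and $x=0$ elsewhere. This point is feasible for $p=|V|-2$, and it is determined by its zeros, the inequalities (9) of the first three arcs, and $x(A)=2$. It is therefore a fractional extreme point of $PC_p(G)$, whatever the other arcs are.

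## 4. BIDIRECTED AND EXTENDED PATHS

An *extended path* [2] has nodes $u_1,\dots,u_n$ and any subset of the arcs $(u_i,u_{i+1})$ and $(u_{i+1},u_i)$. It may also have further pendent nodes, each entered by one arc from some $u_i$. Bidirected paths are a special case.

In [2] the next result is deduced from Theorem 1 by another induction. It also follows directly from two standard facts [10, Chapter 19]. First, a 0-1 matrix in which the ones of every row are consecutive is totally unimodular. Second, a polytope defined by $x\ge0$ and by equations and inequalities with a totally unimodular matrix and an integral right-hand side is integral.

**Theorem 7** (Baïou and Barahona [2]). *If $G$ is an extended path, then (2)–(5) define $UFLP(G)$, and (1)–(5) define $pMP(G)$ for every integer $p$.*

*Proof.* The elimination of $y$ in Section 3 is valid for every directed graph. List the arcs in the blocks $\delta^+(u_1),\dots,\delta^+(u_n)$. Within the $i$-th block, put $(u_i,u_{i-1})$ first and $(u_i,u_{i+1})$ last, when these arcs exist. An arc entering $u_i$ then lies immediately before or immediately after the $i$-th block, and at a pendent node inequality (9) has a single variable. So every row of (9) and (10) has consecutive ones, and so does the row of $x(A)=|V|-p$. Both polytopes are therefore integral. ∎
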